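# Finitely many products of pattern classes, and exact reduction of structured networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern matrix specifies which entries of a real matrix are zero, nonzero or arbitrary. The products of matrices taken from given pattern classes form a set that is usually not a pattern class. We ask how many different sets arise in this way. We prove that only finitely many arise for each size $p\times r$, whatever the number of factors and their inner dimensions. It follows that strongly structurally controllable node systems with $r$ inputs and $p$ outputs fall into finitely many classes whose members are interchangeable under every numerical interconnection law. An interchange preserves strong structural controllability of the network. At each real point $\lambda$ separately, it also preserves the set of values of the transfer matrix and the possible geometric multiplicities of $\lambda$ as an uncontrollable eigenvalue. For fixed $p$ and $r$, the class of a node can be identified in polynomial time. The proof does not provide an explicit list of the classes.

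## I. Introduction

This paper concerns networks of linear systems whose matrices are known only through patterns with entries $0$ (zero), $\ast$ (nonzero) and $?$ (arbitrary), as in [2].

Jia, Shali, van Waarde, Camlibel and Trentelman [1] showed that single-input single-output node systems with one actuated and one measured state come in six kinds. In each of the two rank tests for strong structural controllability, such a node may be replaced by a standard node of dimension at most two. Their analysis has to avoid an obstacle noted in [3]: a product of pattern classes need not be a pattern class. They avoid it through their assumptions on the input and output matrices. Ni, Lou, Jiao and Jia [4] gave controllability tests for multi-input multi-output nodes, and observed that the classification in [1] becomes complicated already for two inputs and two outputs.

We ask whether the finite classification and the obstacle can be reconciled. If products of pattern classes are kept exactly, are there still only finitely many possibilities? A full rank test sees only the supports of kernel vectors, and only finitely many supports exist on a given set of ports. A product of pattern classes is a much finer object. It is a semialgebraic set, possibly bounded by curved hypersurfaces, and it depends on arbitrarily many parameters.

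The closest results that we know concern weighted acyclic graphs. Vertex cut sparsifiers [5], [6] have size bounded in the number of terminals and preserve the generic ranks of all submatrices of the gain matrix. In network coding, the number of coding vertices needed for one solution has been bounded for multicast [7], and for a fixed number of source–sink pairs over a fixed finite field [8]. These results do not preserve the whole set of real gain matrices. They also allow edges to be switched off, which an entry $\ast$ forbids.

Our contributions are as follows.

1. For all $p$ and $r$, only finitely many subsets of $\mathbb R^{p\times r}$ are products of pattern classes.
2. Every controllable structured node has a standard node whose dimension is bounded in terms of its numbers of inputs and outputs. One standard node serves for all real points and all numerical interconnection laws. It preserves controllability and, point by point, the sets of gains and of multiplicities. The input and output patterns are arbitrary.
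3. We give a graph theoretic invariant that determines the standard node. It is computable in polynomial time for fixed numbers of inputs and outputs.

Section II collects known results, and Section III formulates the problem. Section IV states the finiteness theorem, which Section V applies to networks. Section VI gives the graph theoretic conditions from which the theorem follows, and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries

For $\mathcal M\in\{0,\ast,?\}^{p\times r}$, the *pattern class* $\mathcal P(\mathcal M)$ consists of the real matrices that vanish where $\mathcal M$ has a $0$ and do not vanish where it has a $\ast$. A *product of pattern classes* is a set
$$\mathcal P(\mathcal M_1)\cdots\mathcal P(\mathcal M_k)=\{M_1\cdots M_k\mid M_i\in\mathcal P(\mathcal M_i)\},$$
where the dimensions are compatible.

A pattern has *full row rank* if every matrix in its class does. A pair $(\mathcal A,\mathcal B)$ is *controllable* (strongly structurally) if all its realizations are controllable. The pattern $\bar{\mathcal A}$ arises from $\mathcal A$ by changing each diagonal $0$ to $\ast$ and every other diagonal entry to $?$.

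**Proposition 1** ([2]). *The pair $(\mathcal A,\mathcal B)$ is controllable if and only if $[\mathcal A\ \ \mathcal B]$ and $[\bar{\mathcal A}\ \ \mathcal B]$ have full row rank. A pattern with $n$ rows has full row rank if and only if, after its rows are reordered, there are columns $j_1,\dots,j_n$ such that column $j_i$ has $\ast$ in row $i$ and $0$ in all later rows.*

We use the theorems of Menger, Ramsey and Dilworth. We also use the matroid intersection theorem [9]: two matroids on a set $V$ with rank functions $f_1,f_2$ have a common independent set of size $\min_{V'\subseteq V}\big(f_1(V')+f_2(V\setminus V')\big)$.

Finally, we need four standard facts about semialgebraic sets [10].

- **(F1)** A set of dimension $d$ has a relatively open semialgebraic subset that is the graph of a continuous map on an open box in $d$ of the coordinates.
- **(F2)** For a projection of a semialgebraic set, the points whose fiber has dimension $e$ form a semialgebraic set $T$. If $T$ is nonempty, its preimage has dimension $\dim T+e$.
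- **(F3)** If $T\neq\emptyset$, then $\dim(\operatorname{cl}T\setminus T)<\dim T$.
- **(F4)** The image of a nonempty open semialgebraic set under a polynomial map has dimension equal to the maximal rank of the Jacobian of the map.

## III. Structured Networks

A *node* is a triple $\Sigma=(\mathcal A,\mathcal B,\mathcal C)$ of patterns of sizes $n\times n$, $n\times r$ and $p\times n$. It is called controllable if $(\mathcal A,\mathcal B)$ is, and observable if $(\mathcal A^\top,\mathcal C^\top)$ is controllable.

Take independent realizations $\dot x_k=A_kx_k+B_kv_k$, $y_k=C_kx_k$ of nodes $\Sigma_1,\dots,\Sigma_N$, and interconnect them by $v=Wy+Hu$. With block diagonal $A$, $B$ and $C$, the network is
$$\dot x=(A+BWC)x+BHu,\qquad y=Cx. \tag{1}$$
Here $W$ and $H$ are real matrices. A statement that holds for each pair $(W,H)$ also holds for every family of pairs, including the pattern classes of [1] and symmetric or Laplacian couplings. By the Hautus test, (1) can be controllable only if every $(A_k,B_k)$ is. We therefore consider controllable nodes.

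For a realization of one node and $\lambda\in\mathbb R$, define the following space of pairs of row vectors:
$$K_\lambda(A,B,C)=\{(\xi B,\zeta)\mid \xi(\lambda I-A)=\zeta C\}.$$
If $\lambda$ is not an eigenvalue of $A$, this is the graph of the map $\zeta\mapsto\zeta C(\lambda I-A)^{-1}B$. Let $\mathcal K_\lambda(\Sigma)$ be the set of these spaces over all realizations of $\Sigma$.

**Definition 2.** Two controllable nodes with $r$ inputs and $p$ outputs are *port equivalent* if $\mathcal K_\lambda(\Sigma)=\mathcal K_\lambda(\hat\Sigma)$ for all $\lambda\in\mathbb R$.

**Problem 3.** For fixed $p$ and $r$, is the number of products of pattern classes in $\mathbb R^{p\times r}$ finite? Is the number of port equivalence classes finite?

**Example 4.** Let $\mathcal M$ consist of a $4\times2$ block of entries $?$ followed by a $4\times 4$ diagonal block with $?$ on its diagonal. The set $\mathcal P(\mathcal M)\mathcal P(\mathcal M^\top)$ consists of the sums of a diagonal matrix and a matrix of rank at most two. By [11, Example 3.1], both this set and its complement have interior points, and their common boundary involves a discriminant. The symbolic product $\mathcal M\mathcal M^\top$ of [1], [3] has only entries $?$ and records none of this.

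## IV. Products of Pattern Classes

A *$(p,r)$-graph* is a finite acyclic directed multigraph $D=(V,E)$ with $r+p$ distinct *terminals*. These are sources $s_1,\dots,s_r$ without incoming edges and sinks $t_1,\dots,t_p$ without outgoing edges.

Given weights $a\in\mathbb R^E$, the *gain* of a path is the product of its weights. Let $\Phi_D(a)\in\mathbb R^{p\times r}$ be the matrix whose $(j,i)$ entry is the sum of the gains of all paths from $s_i$ to $t_j$. Put
$$\Gamma(D)=\Phi_D(\mathbb R^E),\qquad \Gamma^\ast(D)=\Phi_D\big((\mathbb R\setminus\{0\})^E\big).$$

Every product of pattern classes has the form $\Gamma^\ast(D)$. To see this, use one layer of edges for each factor, with one edge for each $\ast$ and two parallel edges for each $?$.

**Theorem 5.** *For all $p,r\geq1$, only finitely many sets $\Gamma^\ast(D)$ arise from $(p,r)$-graphs. In particular, only finitely many subsets of $\mathbb R^{p\times r}$ are products of pattern classes.*

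The proof is given in Section VI. Choosing one representation of each product gives the following consequence.

**Corollary 6.** *Every product of pattern classes in $\mathbb R^{p\times r}$ equals a product whose number of factors and inner dimensions are bounded in terms of $p$ and $r$. The $n\times n$ pattern classes generate a finite semigroup.*

## V. Exact Reduction of Structured Networks

A node may contain arbitrary feedback loops. Controllability nevertheless allows us to describe it by acyclic graphs.

**Lemma 7.** *Let $\Sigma$ be a controllable node. Then $\mathcal K_\lambda(\Sigma)=\mathcal K_1(\Sigma)$ for all real $\lambda\ne0$. For $\lambda\in\{0,1\}$, one can construct in polynomial time an $(r,r+p)$-graph $D_\lambda$ such that*
$$\mathcal K_\lambda(\Sigma)=\{\ker G\mid G\in\Gamma^\ast(D_\lambda)\},$$
*where pairs of row vectors are identified with vectors in $\mathbb R^{r+p}$.*

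*Proof.* The first statement follows from $K_\lambda(A,B,C)=K_1(A/\lambda,B,C/\lambda)$.

For the second, $(\mu,\zeta)\in K_\lambda$ if and only if there is a $\xi$ with
$$[\xi\ \ \zeta\ \ \mu]\begin{bmatrix}\lambda I-A&B\\-C&0\\0&-I\end{bmatrix}=0. \tag{2}$$
Multiplying the columns by nonzero numbers does not affect (2). As these numbers and the realization vary, the matrix runs through the entire class of
$$\mathcal T_\lambda=\begin{bmatrix}\mathcal A_\lambda&\mathcal B\\ \mathcal C&0\\0&\mathcal I\end{bmatrix},\qquad \mathcal A_0=\mathcal A,\quad \mathcal A_1=\bar{\mathcal A},$$
where $\mathcal I$ is diagonal with entries $\ast$. For $\lambda=1$, this uses that $(1-A_{ii})\delta$ takes every real value when $A_{ii}$ and $\delta$ range over the nonzero reals.

Apply Proposition 1 to $[\mathcal A_\lambda\ \ \mathcal B]$. The equation in column $j_i$ expresses $\xi_i$ as a linear combination of $\xi_1,\dots,\xi_{i-1}$ and the entries of $\zeta$ and $\mu$. Its coefficients vary independently, as prescribed by the other symbols in that column. The remaining $r$ columns give linear forms that must vanish.

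Take the entries of $(\mu,\zeta)$ as sources, the $\xi_i$ as inner vertices, and the $r$ forms as sinks. Use one edge for each coefficient $\ast$ and two for each coefficient $?$. This gives $D_\lambda$. ∎

Lemma 7 and Theorem 5 answer the second question in Problem 3.

**Theorem 8.** *Controllable nodes with $r$ inputs and $p$ outputs form finitely many port equivalence classes.*

Choose a node of least dimension in each class and call it the *standard node* of that class. The dimensions of the standard nodes are then bounded by a number $n(p,r)$. The next result describes what is preserved when nodes are replaced by their standard nodes.

**Theorem 9.** *Replace the controllable nodes of a network by port equivalent ones. For all real matrices $W$ and $H$, the following are unchanged:*

*(a) for each real $\lambda$, the set of dimensions of the left kernel of $[\lambda I-A-BWC\ \ \ BH]$, over all realizations;*

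*(b) for each real $\lambda$, the set of matrices $C(\lambda I-A-BWC)^{-1}BH$, over all realizations for which the inverse exists;*

*(c) the property that (1) is controllable for all realizations.*

*Conversely, let two nodes be controllable and observable. If their one-node networks have the same sets in (b) for $H=I$, all $W$ and all real $\lambda$, then the nodes are port equivalent.*

The proof is in Appendix D. Thus a network of $N$ controllable nodes, each with $r$ inputs and $p$ outputs, can be replaced by a single network of dimension at most $N\,n(p,r)$.

**Example 10.** The six conditions of [1] record which supports occur among the vectors in the spaces $K_0$. Port equivalence is finer. Take $\mathcal B^\top=\mathcal C=[\ast\ \ 0]$ and
$$\mathcal A=\begin{bmatrix}0&0\\ \ast&0\end{bmatrix}\quad\text{or}\quad\mathcal A=\begin{bmatrix}?&\ast\\ \ast&?\end{bmatrix}.$$
Both nodes satisfy condition (C6) of [1]. The first has $K_0=\mathbb R^2$ and keeps the eigenvalue $0$ under every feedback. For the second, $K_0$ is always a line, and the transfer function can take any real value at $0$.

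**Remark 11.** The restriction to one real point at a time in (b) is necessary. A chain of $n$ integrators is a controllable node with transfer functions $c/s^n$, $c\neq0$. If $\arg\lambda$ is an irrational multiple of $\pi$, the sets of values at $\lambda$ are different for all $n$. The same is true of the sets of pairs of values at the points $1$ and $2$. No finite list of nodes can preserve either of these.

## VI. Graph Theoretic Conditions

The proof of Theorem 5 rests on two lemmas. The first concerns weights that are allowed to vanish. It is a counterpart over the reals of the bounds in [7], [8]. Subdivisions are always required to respect the labels of the terminals.

**Lemma 12.** *There is a finite list $\mathcal L(p,r)$ of $(p,r)$-graphs with the following property. For every $(p,r)$-graph $D$, the set $\Gamma(D)$ is the union of the sets $\Gamma(D')$ over those $D'\in\mathcal L(p,r)$ of which $D$ contains a subdivision.*

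The second lemma deals with nonzero weights. It says that an attainable matrix can be attained with all but boundedly many weights varying freely in an open set. Over the reals this does not follow from counting equations, since a single equation can define a set of arbitrary codimension.

**Lemma 13.** *There is an integer $\beta(p,r)$ with the following property. If $D$ is a $(p,r)$-graph and $G\in\Gamma^\ast(D)$, then there is a set $E_0\subseteq E$ with $|E_0|\le\beta(p,r)$ such that the projection of*
$$F=\{a\in(\mathbb R\setminus\{0\})^E\mid\Phi_D(a)=G\}$$
*to $\mathbb R^{E\setminus E_0}$ has nonempty interior.*

For $E_0\subseteq E$ with $|E_0|=b$, define a $(p+b,r+b)$-graph $D[E_0]$ by cutting the edges in $E_0$. Each such edge $(u,z)$ is replaced by an edge from $u$ to a new sink and an edge from a new source to $z$.

Partition a matrix $\hat G\in\mathbb R^{(p+b)\times(r+b)}$ into blocks $G_{ij}$, with the old terminals first. For a diagonal $b\times b$ matrix $\Delta$, put
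$$f(\hat G,\Delta)=G_{11}+\sum_{j=0}^{b-1}G_{12}\Delta(G_{22}\Delta)^jG_{21}.$$
If $\hat G$ is a gain matrix of $D[E_0]$, then $f(\hat G,\Delta)$ is the gain matrix of $D$ obtained by rejoining the cut edges. The weight of a rejoined edge is the product of its entry of $\Delta$ and the weights of its two halves. Define
$$Z_b(G)=\{\hat G\mid f(\hat G,\Delta)=G\text{ for some nonsingular diagonal }\Delta\}.$$
This set does not depend on $D$.

**Theorem 14.** *Let $D$ be a $(p,r)$-graph. Then $G\in\Gamma^\ast(D)$ if and only if there is a set $E_0$ with $|E_0|\le\beta(p,r)$ such that $Z_{|E_0|}(G)$ contains a nonempty relatively open subset of $\Gamma(D[E_0])$.*

*Proof.* Suppose that such an open subset exists. Its preimage under $\Phi_{D[E_0]}$ is open and nonempty, so it contains a point with all weights nonzero. Rejoining the cut edges shows that $G\in\Gamma^\ast(D)$.

Conversely, let $G\in\Gamma^\ast(D)$ and take $E_0$ from Lemma 13. There is an open box of weights on $D[E_0]$ whose image $O$ lies in $Z_{|E_0|}(G)$. By (F4), $O$ has the same dimension as $\Gamma(D[E_0])$. Put $T=\Gamma(D[E_0])\setminus O$. By (F3), $O$ is not contained in $\operatorname{cl}T$. Hence $\Gamma(D[E_0])\setminus\operatorname{cl}T$ is a nonempty relatively open subset contained in $O$. ∎

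*Proof of Theorem 5.* For each $E_0$ with $b=|E_0|\le\beta(p,r)$, record $b$ together with the set of graphs in $\mathcal L(p+b,r+b)$ of which $D[E_0]$ contains a subdivision. Call the set of all these records the *signature* of $D$. Only finitely many signatures are possible. By Lemma 12 and Theorem 14, the signature determines $\Gamma^\ast(D)$. ∎

**Corollary 15.** *For fixed $p$ and $r$, there is a polynomial-time algorithm that returns the standard node of a given controllable node.*

*Proof.* There are polynomially many sets $E_0$. Whether an acyclic graph contains a subdivision of a fixed graph, with prescribed images of its vertices, is decidable in polynomial time [12]. We can try all choices of these images. Hence the signatures of the two graphs in Lemma 7 are computable in polynomial time. A finite table, depending only on $p$ and $r$, assigns the standard node to this pair of signatures. ∎

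## VII. Conclusion and Discussion

Products of pattern classes of a given size form a finite family. Consequently, a controllable structured node has an exact substitute of bounded dimension, in the sense of Theorem 9. The finite classification discovered in [1] for rank tests therefore has a counterpart for entire sets of gains, for any number of ports and for numerically known couplings.

The result is an existence theorem. We have not determined the number of classes, a useful bound on $n(p,r)$, or the table used in Corollary 15. We also leave open whether Theorem 8 extends to uncontrollable nodes, for which Lemma 7 is unavailable, and whether Theorem 5 extends to patterns with prescribed signs.

## Appendix

Throughout, $\Phi=\Phi_D$. We write $u\le z$ if there is a path, possibly trivial, from $u$ to $z$. An *interval* is a set $J=\{z\mid v\le z\le v'\}$, and $E_J$ is the set of edges with an endpoint in $J$. Every path that meets $J$ does so in a subpath. A *merge vertex* of a weighting is a vertex with at least two incoming edges of nonzero weight.

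A set of edges is *incomparable* if no path contains two of them. We will use two observations.

- The map $\Phi$ is affine in the weights of an incomparable set. If that set has more than $pr$ edges, then $\Phi$ is constant on a line through any given weighting along which only these weights vary.
- By Dilworth's theorem, a set of $M$ edges with no incomparable subset larger than $pr$ has at least $M/(pr)$ edges on one path.

### A. A rerouting lemma

Both lemmas of Section VI follow from the next result.

**Lemma 16.** *For all $p,r$ there is an integer $m$ such that, for every $h$, there is an integer $\ell$ with the following property. Let $D$ be a $(p,r)$-graph, let $a\in\mathbb R^E$, and let $\ell$ nonterminal vertices on one path be given. Then there is an interval $J$, containing at least $h$ of these vertices and no terminal, such that the set*
$$F_J(a)=\{a'\in\mathbb R^E\mid\Phi(a')=\Phi(a),\ \ a'_e=a_e\text{ for }e\notin E_J\}$$
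*contains*

*(i) a weighting with at most $m$ merge vertices in $J$;*

*(ii) a semialgebraic set of dimension at least $|E_J|-pr$ on which all weights in $E_J$ are nonzero.*

*Proof.* We find disjoint paths through a long interval and use them as registers on which row operations can be performed. In this proof, "bounded" means bounded in terms of $p$ and $r$.

For the weighting $a$, let $x_z\in\mathbb R^{1\times r}$ list the total gains from the sources to $z$. Let $y_z\in\mathbb R^p$ list the total gains from $z$ to the sinks. If $u$ lies outside an interval $J$ and has an edge into $J$, then $x_u$ does not depend on the weights in $E_J$. The same holds for $y_u$ if $u\notin J$ receives an edge from $J$.

For a space $Y$ of columns and a space $X$ of rows, $Y\otimes X$ denotes the span of the products $yx$.

**Step 1: a homogeneous chain.** For a chain $v_0<v_1<\cdots$ of the given vertices, let $J(i,j)$ be the interval from $v_i$ to $v_j$. For $i<j$, define
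$$\begin{aligned}
X(i,j)&=\operatorname{span}\{x_u\mid u\text{ has an edge to a vertex of }J(i,j)\},\\
Y(i,j)&=\operatorname{span}\{y_u\mid u\text{ receives an edge from a vertex of }J(i,j)\}.
\end{aligned}$$
For $l<i$, define $X'(l,i,j)$ like $X(i,j)$, but using only the vertices $u\not\ge v_l$. For $l>j$, define $Y'(i,j,l)$ like $Y(i,j)$, but using only the vertices $u\not\le v_l$.

By Ramsey's theorem, we may pass to a chain $v_0<\dots<v_L$ on which each of these four families has constant dimension. Here $L$ is as large as we wish if $\ell$ is large enough.

The spaces themselves are then constant. Indeed, $X(i,j)\subseteq X(0,L)$, and $X'(0,i,j)$ is contained in both $X'(l,i,j)$ and $X'(0,1,L)$. The other two families are treated symmetrically. Denote the four spaces by $X,Y,X',Y'$, and put
$$\bar X=X/X',\quad \bar Y=Y/Y',\quad \rho=\dim\bar X,\quad\sigma=\dim\bar Y.$$
A bar over a vector denotes its class in the quotient.

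Let $\Psi(i,j)\in Y\otimes X$ be the contribution to $\Phi(a)$ of the paths that meet $J(i,j)$. After a second application of Ramsey's theorem, its class in $\bar Y\otimes\bar X$ has a constant rank $k$. Set
$$J=J(0,L),\qquad q=\max\{1,\rho+\sigma-k\},\qquad c=8(p+r)+3.$$
Then $\max\{\rho,\sigma\}\le q\le p+r$. We take $L\ge h$ and, in addition, sufficiently large in terms of $p$ and $r$.

**Step 2: rails.** Let $D^\circ$ be the union of the subgraphs induced by the intervals $J(j,j+c)$, $0\le j\le L-c$. We claim that $D^\circ$ has $q$ vertex-disjoint paths from $\{v_0,\dots,v_c\}$ to $\{v_{L-c},\dots,v_L\}$.

Suppose not. By Menger's theorem, a set $S$ with $|S|<q$ meets all such paths. At least one such path exists, so $q\geq2$ and hence $q=\rho+\sigma-k$. Let $U$ be the set of vertices reachable from $\{v_0,\dots,v_c\}\setminus S$ in $D^\circ-S$. Let $T$ consist of the remaining vertices of $D^\circ-S$. No edge of $D^\circ$ goes from $U$ to $T$.

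Consider the sets
$$P_j=\{z\mid z\ge v_j,\ z\not>v_{j+1}\},\qquad Q_j=\{z\mid z\le v_{j+1},\ z\not<v_j\}.$$
Both contain $J(j,j+1)$. Each vertex belongs to at most two sets $P_j$ and at most two sets $Q_j$. Call $j$ *clean* if $S$ misses $P_j\cup Q_j$. At most $4|S|$ indices are not clean.

Some index $j\in\{L-c,\dots,L-1\}$ is clean, and it satisfies $v_{j+1}\in T$. Let $j$ now be the least clean index with $v_{j+1}\in T$. Then $j\ge c$. Among $j-c+1,\dots,j-1$ there are two consecutive clean indices $i-1$ and $i$. Minimality of $j$ gives $v_i\in U$.

Put $J'=J(i,j+1)$ and $S'=S\cap J'$. The subgraph induced by $J'$ lies in $D^\circ$. Since $i$ and $j$ are clean,
$$J'\cap P_i\subseteq U,\qquad J'\cap Q_j\subseteq T.$$
In particular, every vertex of $J'\setminus U$ is greater than $v_{i+1}$, and every vertex of $J'\setminus T$ is less than $v_j$. This has two consequences.

- If an edge from $u\notin J'$ enters $J'\setminus U$, then $x_u\in X'$.
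- If an edge from $J'\setminus T$ goes to $u\notin J'$, then $y_u\in Y'$.

For $s\in S'$, let $\hat y_s\in Y$ list the total gains of the paths from $s$ to the sinks that do not meet $S'$ again. A path that meets $J'$ but avoids $S'$ either enters $J'$ in $T$ or leaves it from $U$. Such paths contribute zero in $\bar Y\otimes\bar X$. Splitting the other paths at their last vertex in $S'$ gives
$$\Psi(i,j+1)\equiv\sum_{s\in S'}\hat y_s\,x_s \pmod{Y\otimes X'+Y'\otimes X}. \tag{3}$$

By induction along the acyclic order, $\bar x_z$ lies in the span of the $\bar x_s$, $s\in S'$, for every $z\in J'\cap T$. The tails of the edges into $J(j,j+1)\subseteq T$ therefore have their classes in this span. Their vectors span $X$, so the $\bar x_s$ span $\bar X$.

Likewise, for $z\in J'\cap(U\cup S)$, splitting the paths from $z$ shows that $\bar y_z$ lies in the span of the classes of the $\hat y_s$. The heads of the edges out of $J(i,i+1)\subseteq U$ give vectors spanning $Y$. Hence the classes of the $\hat y_s$ span $\bar Y$.

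Sylvester's rank inequality, applied to (3), now yields $k\ge\rho+\sigma-|S|>k$. This contradiction proves the claim.

Call the $q$ paths *rails*. For $c<j\le L-c$, every rail meets $J(j,j+c)$. To see this, take the first vertex $z\ge v_j$ on the rail. The rail edge entering $z$ lies in some $J(l,l+c)$ with $l<j$, so $z\le v_{j+c}$.

A *window* is an interval $J(j,j+3c)$ with $c\le j\le L-3c$. Its *first block* is $J(j,j+1)$, and its *last block* is $J(j+3c-1,j+3c)$. Each rail meets both $J(j+1,j+c+1)$ and $J(j+c+2,j+2c+2)$. Hence, within every window:

- each rail has an edge, and has a path to every other rail;
- each vertex of the first block has a path to every rail;
- each rail has a path to every vertex of the last block.

**Step 3: connecting the rails.** Put $l_0=c+(p+r)(3c+1)$, $J_{\rm in}=J(0,l_0)$ and $J_{\rm out}=J(L-l_0,L)$. Each of these two intervals contains $p+r$ disjoint windows.

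Each rail meets $J_{\rm in}$ in an initial segment. Let $V_{\rm in}$ be the set of last vertices of these segments. Let $V_0$ be the set of vertices outside $J$ with an edge into $J_{\rm in}$.

We claim that there are $\rho$ disjoint paths from $V_0$ through $J_{\rm in}$ to $V_{\rm in}$ whose initial vertices $u$ give a basis $\{\bar x_u\}$ of $\bar X$.

We work in the graph formed by the edges with head in $J_{\rm in}$. The subsets of $V_0$ that can be linked into $V_{\rm in}$ by disjoint paths form a matroid. If the claim fails, matroid intersection and Menger's theorem give a subset $V'\subseteq V_0$ and a set $S$, meeting all paths from $V_0\setminus V'$ to $V_{\rm in}$, such that
$$\dim\operatorname{span}\{\bar x_u\mid u\in V'\}+|S|<\rho.$$
The vectors $\bar x_u$ with $u\in V'\cup S$ then span a proper subspace $\bar X_1$ of $\bar X$.

Every vertex $z$ with a path to $V_{\rm in}$ avoiding $S$ satisfies $\bar x_z\in\bar X_1$. This follows by induction along the acyclic order: if $z\in V_0$, then $z\in V'$, and otherwise each in-neighbor of $z$ lies in $S$ or has such a path itself.

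Since $|S|<\rho\le q$, some rail avoids $S$, and so does some window in $J_{\rm in}$. Every vertex in the first block of that window thus has a path to $V_{\rm in}$ avoiding $S$. The tails of the edges into this block have their classes in $\bar X_1$. But these classes span $\bar X$, a contradiction.

Stop the $\rho$ paths at their first vertex in $V_{\rm in}$, and call them *input paths*. Symmetrically, let $V_{\rm out}$ consist of the first vertices of the rails in $J_{\rm out}$. There are $\sigma$ disjoint *output paths* from $V_{\rm out}$ through $J_{\rm out}$ to vertices $u\notin J$ whose vectors $\bar y_u$ form a basis of $\bar Y$. We may assume that they meet $V_{\rm out}$ only in their initial vertices.

**Step 4: operations.** Keep the weights outside $E_J$. Give weight $1$ to the input paths, to the output paths, and to the rails between $V_{\rm in}$ and $V_{\rm out}$. Give weight $0$ to the rest of $E_J$. This weighting has no merge vertex in $J$.

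Regard the vectors carried by the rails as the rows of a $q\times r$ matrix $Z$. Its initial value $Z_0$ has rows in $X$ whose classes span $\bar X$. Its final value contributes $Y_0Z$ to the gain matrix, where the columns of the fixed $p\times q$ matrix $Y_0$ lie in $Y$ and their classes span $\bar Y$.

Take many disjoint windows strictly between $J_{\rm in}$ and $J_{\rm out}$. All vertices of an earlier window precede all vertices of a later one. In each window we can perform one of the following operations, with any $t\in\mathbb R$.

1. Multiply a row of $Z$ by $t$, by changing the weight of a rail edge.
2. Add $t$ times row $\mu$ to row $\nu\neq\mu$, provided that the window has a path from rail $\mu$ to rail $\nu$ with no inner vertex on a rail. Give this path gain $t$.
3. Add $tx_u$ to some row, where $u\not\ge v_0$ has an edge into the first block. Continue this edge inside the window until it first meets a rail, and give the resulting path gain $t$. The available vectors $x_u$ span $X'$.
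4. Add $ty_u$ times some row directly to the gain matrix, where $u\not\le v_L$ receives an edge from the last block. The available vectors $y_u$ span $Y'$.

Each operation creates at most one merge vertex in $J$. Operations in different windows use different edges and act in the order of their windows.

The pairs $(\mu,\nu)$ available in operation 2 form a strongly connected digraph on the rails. There are boundedly many such digraphs, so we may use only windows that have the same one. Let $E_{\alpha\beta}$ denote the matrix units. For distinct $\alpha,\beta,\gamma$, the commutator of $I+tE_{\alpha\beta}$ and $I+E_{\beta\gamma}$ is $I+tE_{\alpha\gamma}$. Every elementary row operation can therefore be performed with boundedly many windows.

By Gaussian elimination, the same holds for $Z\mapsto gZ$ with any $g\in GL_q(\mathbb R)$. Moreover, $(t_{\mu\nu})\mapsto\prod_{\mu,\nu}(I+t_{\mu\nu}E_{\mu\nu})\,g$ parametrizes a neighborhood of $g$. We can thus realize this neighborhood with weights that depend smoothly on the matrix.

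In particular, we can permute the rows, so operations 3 and 4 can be applied to any chosen row. Using successive windows with linearly independent vectors, we can add any element of $X'$ to any row. Likewise, we can add any element of $Y'$ times any row to the gain matrix. In both cases the weights depend affinely on that element.

**Step 5: recovering the gain.** Fix a basis $\xi_1,\dots,\xi_d$ of $X'$. Consider the following program, which needs boundedly many operations.

- Replace $Z$ by $gZ$.
- For each row $z_\mu$, add $\eta_\mu z_\mu$ to the gain matrix. Then, for each $i$, add $\xi_i$ to the first row, add $\eta'_i$ times that row to the gain matrix, and subtract $\xi_i$ again. Here $\eta_\mu,\eta_i'\in Y'$.
- Replace $Z$ by $Z+R$, where the rows of $R$ lie in $X'$.

The paths through $J$ now contribute
$$\Theta(g,R,\eta)=Y_0(gZ_0+R)+\Omega_g(\eta),$$
where $\Omega_g$ is linear in the parameters $\eta=(\eta_\mu,\eta'_i)$. The rows of $gZ_0$ together with $X'$ span $X$, so $\Omega_g$ maps onto $Y'\otimes X$. Since $Y=\operatorname{im}Y_0+Y'$, varying $R$ and $\eta$ adds an arbitrary element of $Y\otimes X'+Y'\otimes X$.

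Modulo this subspace, and in suitable bases, $\Theta$ is a $\sigma\times\rho$ corner of $g$. Every $\sigma\times\rho$ matrix of rank $k\ge\rho+\sigma-q$ is a corner of an invertible $q\times q$ matrix. Indeed, its rank normal form can be completed to a permutation matrix. We can therefore choose the parameters so that
$$\Theta(g,R,\eta)=\Psi(0,L).$$
The same description shows that the derivative of $\Theta$ maps onto $Y\otimes X$.

In later windows, run the program a second time with parameters $(I,0,0)$. This leaves the gain unchanged. The resulting weighting $a'$ lies in $F_J(a)$ and has boundedly many merge vertices in $J$. This proves (i), with $m$ independent of $h$.

For (ii), note that any change of the weights in $E_J$ changes $\Phi$ by an element of $Y\otimes X$. The parameters of the first run alone give a derivative onto $Y\otimes X$. So do those of the second run, because the classes of the rows of $gZ_0+R$ again span $\bar X$. Near $a'$, the set $F_J(a)$ is therefore a manifold of dimension $|E_J|-\dim(Y\otimes X)\geq|E_J|-pr$.

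The two runs vary disjoint sets of edges. For each $e\in E_J$, a variation of the weight of $e$ can be compensated by a run that does not vary $e$. Hence the tangent space at $a'$ contains a vector with nonzero $e$-component. Near $a'$, the points of $F_J(a)$ at which this weight vanishes form a set of smaller dimension. Removing these sets for all $e\in E_J$ proves (ii). ∎

### B. Proof of Lemma 12

Let $G\in\Gamma(D)$. Among the weightings $a$ with $\Phi(a)=G$, choose one with the fewest merge vertices and, subject to this, the fewest nonzero weights. Let $D_a$ be the subgraph formed by the terminals and the edges of nonzero weight. Each of its edges lies on a path from a source to a sink.

Every incomparable set in $D_a$ has at most $pr$ edges. Otherwise, we could move along a line on which $\Phi$ is constant until one more weight vanishes. In particular, all in-degrees in $D_a$ are at most $pr$.

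Take $\ell$ from Lemma 16 with $h=m+1$. Suppose that $D_a$ has at least $pr\ell$ nonterminal merge vertices. Choosing one incoming edge for each of them, we find $\ell$ of these vertices on one path. Lemma 16(i), applied in $D_a$, lowers the number of merge vertices in some interval. It creates none elsewhere, since it uses only edges of $D_a$. This contradicts the choice of $a$.

Thus $D_a$ has fewer than $pr\ell$ nonterminal merge vertices. Counting edges by heads and by tails gives
$$\sum_{z\text{ nonterminal}}(\operatorname{outdeg}z-1)\le(pr\ell+p)\,pr.$$
Suppressing all vertices of in-degree and out-degree one therefore leaves a graph $D'$ whose size is bounded in terms of $p$ and $r$. We have $G\in\Gamma(D')$, and $D$ contains a subdivision of $D'$.

Conversely, $\Gamma(D')\subseteq\Gamma(D)$ whenever $D$ contains a subdivision of $D'$. We may therefore take for $\mathcal L(p,r)$ all $(p,r)$-graphs up to this size. ∎

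### C. Proof of Lemma 13

Let $d=\dim F$. By (F1), there is a relatively open subset $M$ of $F$ that is a graph over an open box in $\mathbb R^{E\setminus E_0}$, where $|E\setminus E_0|=d$. It remains to bound $|E_0|$.

The set $E_0$ has no incomparable subset with more than $pr$ edges. Otherwise, $F$ would contain a line segment through a point of $M$ along which only weights in $E_0$ vary. This is impossible because $M$ is a graph and is relatively open.

Take $\ell$ from Lemma 16 with $h=pr+1$, and suppose that $|E_0|\ge pr(\ell+1)$. Then $\ell+1$ edges of $E_0$ lie on one path. The tails of the last $\ell$ of them are nonterminal.

Let $\pi_J$ be the projection that forgets the weights in $E_J$. For each $a\in M$, Lemma 16(ii) gives an interval $J$ with $|E_J\cap E_0|>pr$ and
$$\dim\big(F\cap\pi_J^{-1}(\pi_J(a))\big)\ge|E_J|-pr. \tag{4}$$
For fixed $J$, the set $M_J$ of points of $M$ satisfying (4) is semialgebraic by (F2). There are finitely many intervals, so $\dim M_J=d$ for some $J$ with $|E_J\cap E_0|>pr$.

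A point of $M$ is determined by its weights outside $E_0$. The fibers of $\pi_J$ on $M_J$ therefore have dimension at most $|E_J\setminus E_0|$, and so $\dim\pi_J(M_J)\ge d-|E_J\setminus E_0|$. Combining this with (4) and (F2), we obtain
$$\dim F\ge d-|E_J\setminus E_0|+|E_J|-pr=d+|E_J\cap E_0|-pr>d.$$
This contradiction shows that we may take $\beta(p,r)=pr(\ell+1)$. ∎

### D. Proof of Theorem 9

Fix a real $\lambda$. For the block diagonal matrices in (1), the space $K=K_\lambda(A,B,C)$ is the direct sum of the spaces of the individual nodes. The nodes are realized independently, so the replacement does not change the set of possible spaces $K$.

*(a)* The map $\xi\mapsto(\xi B,\xi BW)$ sends the left kernel of $[\lambda I-A-BWC\ \ \ BH]$ onto
$$\{(\mu,\zeta)\in K\mid\zeta=\mu W,\ \mu H=0\}.$$
It is injective because $(A,B)$ is controllable. Hence the dimension of the left kernel depends only on $K$, $W$ and $H$.

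*(b)* Taking $H=0$ above shows that $K$ and $W$ determine whether $\lambda I-A-BWC$ is invertible. Suppose that it is, and put $G=C(\lambda I-A-BWC)^{-1}B$. For a row vector $\theta$, the equation $\xi(\lambda I-A)=(\theta+\xi BW)C$ has a unique solution, and this solution satisfies $\xi B=\theta G$. Therefore
$$K=\{(\theta G,\ \theta+\theta GW)\mid\theta\text{ arbitrary}\}. \tag{5}$$
Given $W$, each of $K$ and $G$ thus determines the other. This proves (b).

*(c)* By (a), it suffices to show that a realization with a nonreal uncontrollable eigenvalue $\lambda$ gives another realization with uncontrollable eigenvalue $1$.

We have a complex solution $(\xi,\zeta,\mu)$ of (2) with $\xi\ne0$, $\zeta=\mu W$ and $\mu H=0$. Since $\lambda\neq0$, the complex matrix in (2) has zeros and nonzeros as prescribed by the pattern $\mathcal T_1$ of the block diagonal system. Hence no column of $\mathcal T_1$, restricted to the support of the solution, consists of a single $\ast$ and otherwise entries $0$.

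Multiply the solution by a complex number so that its real part has the same support. This real part still satisfies $\zeta=\mu W$ and $\mu H=0$. By the condition on the columns, we can choose a real matrix in $\mathcal P(\mathcal T_1)$, one column at a time, that is annihilated by the real part. As in the proof of Lemma 7, rescaling its columns gives a realization satisfying (2) with $\lambda=1$. For this realization, $1$ is an uncontrollable eigenvalue of (1).

*The converse.* Let $(A,B,C)$ be a realization of one of the two nodes, and let $\lambda$ be real. Let the rows of $M_1$ and the columns of $M_2$ be bases of the left and right kernels of $\lambda I-A$. By controllability and observability, $M_1B$ has full row rank and $CM_2$ has full column rank. We can therefore choose $W$ with $M_1BWCM_2$ nonsingular. After $W$ is scaled by a small nonzero number, $\lambda I-A-BWC$ is invertible.

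By hypothesis, the other node has a realization with the same matrix $G$ for this $W$. By (5), that realization has the same space $K_\lambda$. Interchanging the two nodes completes the proof. ∎

## References

[1] J. Jia, B. M. Shali, H. J. van Waarde, M. K. Camlibel and H. L. Trentelman, "Scalable controllability analysis of structured networks," arXiv:2012.09087, 2020.

[2] J. Jia, H. J. van Waarde, H. L. Trentelman and M. K. Camlibel, "A unifying framework for strong structural controllability," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] B. M. Shali, H. J. van Waarde, M. K. Camlibel and H. L. Trentelman, "Properties of pattern matrices with applications to structured systems," arXiv:2011.12158, 2020.

[4] Y. Ni, X. Lou, J. Jiao and J. Jia, "Strong structural controllability of structured networks with MIMO node systems," arXiv:2305.10747, 2023.

[5] S. Kratsch and M. Wahlström, "Representative sets and irrelevant vertices: New tools for kernelization," *J. ACM*, vol. 67, 2020.

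[6] Z. He, J. Li and M. Wahlström, "Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs," arXiv:2011.13485, 2020.

[7] M. Langberg, A. Sprintson and J. Bruck, "The encoding complexity of network coding," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] K. Iwama, H. Nishimura, M. Paterson, R. Raymond and S. Yamashita, "Polynomial-time construction of linear network coding," in *Proc. ICALP*, 2008.

[9] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[10] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[11] D. I. Bernstein, G. Blekherman and R. Sinn, "Typical and generic ranks in matrix completion," arXiv:1802.09513, 2018.

[12] S. Fortune, J. Hopcroft and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoret. Comput. Sci.*, vol. 10, 1980.
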